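# A SHORT PROOF OF THE GAUSSIAN CHARACTERIZATION OF UNIFORM DONSKER CLASSES

Claude

*Autonomous unpublished manuscript*

Giné and Zinn showed that a suitably measurable class of functions is uniform Donsker if and only if it is uniformly pregaussian over the finitely supported probability measures. A short proof of this theorem is given, with no additional hypothesis. The main step locates the near maximizers of a two-sample sum by deleting one observation from each sample. It replaces the law of large numbers for squared functions, and it uses no comparison, contraction or concentration theorem.

*AMS subject classifications.* Primary 60F17; secondary 60B12, 60G15.

*Key words and phrases.* Empirical processes, uniform Donsker classes, uniformly pregaussian classes, leave-one-out arguments.

## 1. Introduction, notation, definitions.

Consider a nonempty class $\mathscr F$ of measurable real functions on a measurable space $(S,\mathscr S)$. Write $\mathscr P(S)$ for the probability measures on $S$, and $\mathscr P_f(S)$ for the finite convex combinations of point masses. Suppose that the Brownian bridges $G_Q$, $Q\in\mathscr P_f(S)$, indexed by $\mathscr F$, are bounded and equicontinuous in the mean, uniformly in $Q$. Giné and Zinn ([5], Theorem 2.3) proved that, under a measurability condition, the empirical central limit theorem over $\mathscr F$ then holds uniformly in $P\in\mathscr P(S)$. Precise definitions are given below. Uniformity over smaller families of measures is studied by Sheehy and Wellner [9]. The purpose of this note is to give a simpler proof of the theorem of Giné and Zinn.

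The difficulty is a mismatch between two distances. One has to control the empirical process on functions of small variance under $P$, whereas symmetrization and the Gaussian hypothesis control it on functions of small variance under the empirical measure. In [5] the two distances are shown to be uniformly close, by means of a law of large numbers for the squares $(f-g)^2$ obtained from the Slepian–Fernique lemma. The almost sure form of this law is then used to transfer entropy bounds to $P$. Together with an estimate for the distance between Gaussian laws and Borell's inequality, it also serves to construct and bound $G_P$. Book accounts of the theorem are in [2], Chapter 10, and [4], Section 3.7. To our knowledge they keep this plan, although we have not compared them in detail. The shortest treatment of the mismatch that we know uses the contraction principle ([7], Theorem 4.12) in place of Slepian–Fernique, as in [3] and in the proof of Theorem 2.1 of [10]. It still symmetrizes the class of squares, and in [10] the measurability of that class is a separate hypothesis.

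We do not compare the two distances. It is enough to know that a function $h$ *which nearly attains the supremum* of $\sum_{i\le n}(h(x_i)-h(y_i))$ has small empirical variance, and there is a direct reason for this. On a pair $(x_i,y_j)$, a maximizer does at least as well as a maximizer of the sum with that pair deleted. The latter does not depend on the pair, so its increment there is small in the mean. Thus the differences $h(x_i)-h(y_j)$ have small negative parts on average. Since their average is $O(n^{-1/2})$ in the mean, their positive parts are small on average too.

The comparison of a supremum with its leave-one-out versions is borrowed from the theory of concentration, notably from Bousquet [1], where it bounds the fluctuations of the supremum. A related automatic localization of maximizers, for processes with a quadratic penalty, appears in Kanade, Rebeschini and Vaškevičius [6]. We have not seen the deletion argument used for the present purpose. The other ingredients are old. The exchange of points between two samples goes back to Vapnik and Červonenkis [11], and the matching of moments by a finitely supported measure to Richter [8]. The normalization, the passage from signs to Gaussian variables, the use of Sudakov's inequality and the closing finite dimensional approximation all have counterparts in [5]. No result of [5] is assumed.

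We follow the notation of [5] for the most part. Let $Pf=\int f\,dP$ and, when $\mathscr F\subset\mathscr L_2(P)$,

$$\rho_P^2(f,g)=\operatorname{Var}_P(f-g),\qquad \mathscr F'(\delta,\rho_P)=\{f-g: f,g\in\mathscr F,\ \rho_P(f,g)\le\delta\}.\tag{1.1}$$

For $u:\mathscr F\to\mathbb R$, put

$$\|u\|_{\mathscr F}=\sup_{f\in\mathscr F}|u(f)|,\qquad \|u\|_{\mathscr F'(\delta,\rho_P)}=\sup_{\rho_P(f,g)\le\delta}|u(f)-u(g)|.\tag{1.2}$$

The bridge $G_P$ is the centered Gaussian process on $\mathscr F$ with covariance $P(fg)-(Pf)(Pg)$. If $Q=\sum_k\alpha_k\delta_{s_k}\in\mathscr P_f(S)$, where the $s_k$ need not be distinct, we use the version

$$G_Q=\sum_k\alpha_k^{1/2}\gamma_k(\delta_{s_k}-Q),\qquad \gamma_k\ \text{i.i.d. }N(0,1).\tag{1.3}$$

The hypothesis of the theorem concerns the two quantities

$$M=\sup_{Q\in\mathscr P_f(S)}E\|G_Q\|_{\mathscr F},\qquad \omega(\delta)=\sup_{Q\in\mathscr P_f(S)}E\|G_Q\|_{\mathscr F'(\delta,\rho_Q)}.\tag{1.4}$$

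Note that $\omega(\delta)\le2M$.

**1.1. DEFINITION.** We write $\mathscr F\in\mathrm{UPG}_f$ if $M<\infty$ and $\omega(\delta)\to0$ as $\delta\to0$. We write $\mathscr F\in\mathrm{UPG}$ if every $G_P$, $P\in\mathscr P(S)$, has a version with bounded, $\rho_P$ uniformly continuous paths, and these versions satisfy the same two conditions with the suprema in (1.4) extended to $\mathscr P(S)$.

Let $X_1,X_2,\dots$ be the coordinates of $(S^{\mathbb N},\mathscr S^{\mathbb N},P^{\mathbb N})$ and let $\nu_n^P=n^{-1/2}\sum_{i\le n}(\delta_{X_i}-P)$. For a normed space $B$, let $BL_1(B)$ be the set of functions $B\to[-1,1]$ with Lipschitz constant at most 1. With $E^*$ denoting outer expectation, set

$$\Delta_n(P)=\sup_{\varphi\in BL_1(l^\infty(\mathscr F))}\big|E^*\varphi(\nu_n^P)-E\varphi(G_P)\big|.\tag{1.5}$$

**1.2. DEFINITION.** $\mathscr F$ is *uniform Donsker*, written $\mathscr F\in\mathrm{CLT}_u$, if $\mathscr F\in\mathrm{UPG}$ and $\sup_{P\in\mathscr P(S)}\Delta_n(P)\to0$ as $n\to\infty$.

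Section 2 contains the proof that $\mathrm{UPG}_f$ implies $\mathrm{CLT}_u$ for measurable classes. Apart from standard facts on weak convergence in $\mathbb R^N$, it quotes only Sudakov's inequality. Section 3 proves in a few lines a weak form of that inequality which is sufficient here.

It remains to specify the measurability. For $z=(x_1,\dots,x_n,y_1,\dots,y_n)\in S^{2n}$, let

$$\mu_z=\sum_{i=1}^n(\delta_{x_i}-\delta_{y_i}),\qquad Q_z=\frac1{2n}\sum_{i=1}^n(\delta_{x_i}+\delta_{y_i}).\tag{1.6}$$

We call $\mathscr F$ *measurable* if $z\mapsto\|\mu_z\|_{\mathscr F'(\tau,\rho_P)}$ is measurable for the completion of $P^{2n}$, for all $n$, all $\tau>0$ and all $P$ with $\mathscr F\subset\mathscr L_2(P)$. In [5] the suprema $\|\sum\xi_i\delta_{X_i}\|_{\mathscr F'(\tau,\rho_P)}$ are assumed jointly measurable in the sample and in random signs $\xi_i$. Our condition is the case of one pattern of $2n$ signs, so every class that is measurable in the sense of [5] is covered. Measurability of functions on $S^{2n}$ will always refer to the completion.

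## 2. Results and proofs.

Two classical finite dimensional facts come first, with proofs. We give $\mathbb R^N$ the maximum norm.

**2.1. LEMMA.** *Let $\beta_n(N)$ be the supremum of*

$$\Big|E\varphi\Big(n^{-1/2}\sum_{i=1}^n\xi_i\Big)-E\varphi(\gamma)\Big|$$

*over $\varphi\in BL_1(\mathbb R^N)$ and over i.i.d. centered vectors $\xi_i$ in $[-1,1]^N$, where $\gamma$ is centered Gaussian with the covariance of $\xi_1$. Then $\beta_n(N)\to0$ as $n\to\infty$, for each $N$.*

**PROOF.** Otherwise there is a sequence of such laws, with $n\to\infty$, along which the bounded Lipschitz distance stays away from 0. Pass to a subsequence on which the covariances converge, say to $\Sigma$. The Gaussian vectors then converge in law to $N(0,\Sigma)$. So do the normalized sums, by Lindeberg's theorem, since their terms are bounded by $n^{-1/2}$. This is a contradiction, because the bounded Lipschitz distance metrizes weak convergence in $\mathbb R^N$. □

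**2.2. LEMMA.** *If $\Phi:S\to\mathbb R^d$ is bounded and measurable and $P\in\mathscr P(S)$, then $Q\Phi=P\Phi$ for some $Q\in\mathscr P_f(S)$.*

**PROOF.** We may suppose $P\Phi=0$, and we show by induction on $d$ that $0\in\operatorname{conv}\Phi(S)$. The case $d=0$ is trivial. If the assertion fails, some nonzero linear functional $\ell$ satisfies $\ell\circ\Phi\ge0$ on $S$. As $P(\ell\circ\Phi)=0$, the set $S_0=\{\ell\circ\Phi=0\}$ has probability 1. But $\Phi(S_0)$ lies in a space of dimension $d-1$, so $0\in\operatorname{conv}\Phi(S_0)$, a contradiction. □

Sudakov's inequality ([7], Theorem 3.18) will be used in the following form. There is an absolute constant $K$ such that every centered Gaussian vector $(\gamma_1,\dots,\gamma_N)$ with $E(\gamma_j-\gamma_k)^2\ge\tau^2$ for $j\ne k$ satisfies

$$\tau(\log N)^{1/2}\le K\,E\max_k|\gamma_k|.\tag{2.1}$$

**2.3. THEOREM** (Giné and Zinn). *A measurable class $\mathscr F$ is in $\mathrm{CLT}_u$ if and only if it is in $\mathrm{UPG}_f$.*

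**PROOF.** Necessity is part of Definition 1.2, so let $\mathscr F\in\mathrm{UPG}_f$. The new step in what follows is Claim 4.

**CLAIM 1.** We may assume that $|f(s)-f(t)|\le1/2$ for all $f\in\mathscr F$ and $s,t\in S$.

**PROOF OF CLAIM 1.** For $Q=(\delta_s+\delta_t)/2$ we have $E|G_Q(f)|=(2\pi)^{-1/2}|f(s)-f(t)|$. Hence $|f(s)-f(t)|\le(2\pi)^{1/2}M$. Multiplying $\mathscr F$ by a positive constant affects neither the hypotheses nor the conclusion.

From now on, therefore, each $f\in\mathscr F$ is bounded, $\nu_n^P$ takes its values in $l^\infty(\mathscr F)$, and each difference $f-g$ has oscillation at most 1.

**CLAIM 2.** For each $\tau>0$ there is an integer $N(\tau)$ such that, for every $P$, the space $(\mathscr F,\rho_P)$ has a $\tau$-net of at most $N(\tau)$ points. Moreover, every $G_P$ has a version with bounded, $\rho_P$ uniformly continuous paths, and

$$E\|G_P\|_{\mathscr F}\le M,\qquad E\|G_P\|_{\mathscr F'(\delta,\rho_P)}\le\omega(2\delta).\tag{2.2}$$

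In particular, $\mathscr F\in\mathrm{UPG}$.

**PROOF OF CLAIM 2.** Let $A\subset\mathscr F$ be finite, and apply Lemma 2.2 to the functions $f$ and $fg$, $f,g\in A$. It gives $Q\in\mathscr P_f(S)$ such that, on $A$, the process $G_Q$ has the law of $G_P$ and $\rho_Q=\rho_P$. Thus

$$E\sup_{f\in A}|G_P(f)|\le M,\qquad E\sup_{f,g\in A,\ \rho_P(f,g)\le\delta}|G_P(f)-G_P(g)|\le\omega(\delta).\tag{2.3}$$

By (2.1), a $\tau$-separated subset of $\mathscr F$ has at most $\exp(K^2M^2/\tau^2)$ points, and a maximal one is a $\tau$-net.

It follows that $\mathscr F$ has a countable dense subset $A$, and (2.3) holds for this set by monotone convergence. The second supremum in (2.3) decreases as $\delta\downarrow0$ and its mean tends to 0, so it tends to 0 a.s. Almost every path is therefore bounded and uniformly continuous on $A$. Extend these paths to $\mathscr F$ by continuity. The result is a version of $G_P$, because $G_P$ is $\rho_P$ continuous in $L_2$, and (2.2) follows from (2.3).

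In the next three claims $P$ and $n$ are fixed, and $z\in S^{2n}$ has law $P^{2n}$.

**CLAIM 3.** If $W\ge0$ is measurable and $W(z)\le\|\mu_z\|_{\mathscr F'(\delta,\rho_{Q_z})}$ for all $z$, then

$$EW\le(2\pi n)^{1/2}\omega(\delta).\tag{2.4}$$

**PROOF OF CLAIM 3.** For $\varepsilon\in\{-1,1\}^n$, let $z^\varepsilon$ be obtained from $z$ by exchanging $x_i$ and $y_i$ whenever $\varepsilon_i=-1$. This operation preserves both $P^{2n}$ and $Q_z$. So it suffices to bound the average of $W(z^\varepsilon)$ over $\varepsilon$, for a fixed $z$. With $Q=Q_z$, formula (1.3) reads

$$G_Q=(2n)^{-1/2}\sum_{i=1}^n\big[\gamma_i(\delta_{x_i}-Q)+\gamma_i'(\delta_{y_i}-Q)\big].$$

Take $\varepsilon_i=\operatorname{sign}(\gamma_i-\gamma_i')$. These are independent symmetric signs, and $E(\gamma_i\mid\varepsilon)=-E(\gamma_i'\mid\varepsilon)=\pi^{-1/2}\varepsilon_i$. Hence $E(G_Q\mid\varepsilon)=(2\pi n)^{-1/2}\mu_{z^\varepsilon}$, and Jensen's inequality gives

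$$E_\varepsilon W(z^\varepsilon)\le E_\varepsilon\|\mu_{z^\varepsilon}\|_{\mathscr F'(\delta,\rho_Q)}\le(2\pi n)^{1/2}E\|G_Q\|_{\mathscr F'(\delta,\rho_Q)}\le(2\pi n)^{1/2}\omega(\delta).$$

Now fix $\tau>0$ as well, and put

$$\mathscr H=\mathscr F'(\tau,\rho_P),\qquad T(z)=\sup_{h\in\mathscr H}\mu_z(h).$$

Since $\mathscr H=-\mathscr H$, we have $T(z)=\|\mu_z\|_{\mathscr H}$. Thus $T$ is measurable, and $0\le T\le n$.

**CLAIM 4.** There is a measurable $V\ge0$ with $EV\le\tau+ET/(2n)$ such that

$$\operatorname{Var}_{Q_z}(h)\le V(z)+\big(T(z)-\mu_z(h)\big)\qquad\text{for all }z\in S^{2n},\ h\in\mathscr H.\tag{2.5}$$

**PROOF OF CLAIM 4.** For $i,j\le n$, let $u_{ij}(h)=h(x_i)-h(y_j)$, and define

$$T_{ij}=\sup_{h\in\mathscr H}\big[\mu_z(h)-u_{ij}(h)\big],\qquad D_{ij}=(T_{ij}-T)^+,\qquad V=\frac{T}{2n}+\frac1{n^2}\sum_{i,j}D_{ij}.$$

Here $T_{ij}$ is the supremum $T$ for the samples with $x_i$ and $y_j$ deleted (it is 0 if $n=1$). So it is measurable and does not depend on $(x_i,y_j)$.

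Hold the other coordinates fixed. Given $\eta>0$, choose $h\in\mathscr H$ attaining $T_{ij}$ to within $\eta$. For all $(x_i,y_j)$ we then have $T\ge T_{ij}-\eta+u_{ij}(h)$, and so

$$D_{ij}\le\eta+u_{ij}(h)^-.$$

The variable $u_{ij}(h)$ is symmetric with variance at most $2\tau^2$, so its negative part has mean at most $\tau$. Integrating over $(x_i,y_j)$, letting $\eta\to0$ and applying Fubini's theorem to $D_{ij}$, we get $ED_{ij}\le\tau$. (No measurable choice of $h$ is needed.) This proves the bound on $EV$.

Next let $z$ and $h\in\mathscr H$ be arbitrary. Write $u_{ij}=u_{ij}(h)$ and $r=T-\mu_z(h)\ge0$. The definition of $T_{ij}$ gives $-u_{ij}\le T_{ij}-\mu_z(h)$, whence $u_{ij}^-\le D_{ij}+r$. The average of the $u_{ij}$ is $\mu_z(h)/n\le T/n$. Since $|u|/2=u/2+u^-$, it follows that

$$\frac1{2n^2}\sum_{i,j}|u_{ij}|\le V+r.\tag{2.6}$$

Let $a,b$ be the empirical means, and $v,w$ the empirical variances, of $h$ over the $x_i$ and over the $y_j$, respectively. Then

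$$\operatorname{Var}_{Q_z}(h)=\frac{v+w}2+\frac{(a-b)^2}4\le\frac{v+w+(a-b)^2}2=\frac1{2n^2}\sum_{i,j}u_{ij}^2.$$

As $|u_{ij}|\le1$ by Claim 1, (2.5) follows from (2.6).

**CLAIM 5.** For every $\delta>0$,

$$E^*\big(1\wedge\|\nu_n^P\|_{\mathscr F'(\tau,\rho_P)}\big)\le\tau+(2\pi)^{1/2}\omega(\delta)+\frac{\tau+(2\pi/n)^{1/2}M}{\delta^2}.\tag{2.7}$$

**PROOF OF CLAIM 5.** By Claim 1, $\mathscr H\subset\mathscr F'(1,\rho_{Q_z})$ for every $z$. So Claim 3 gives $ET\le2M(2\pi n)^{1/2}$, and Claim 4 gives

$$EV\le\tau+(2\pi/n)^{1/2}M.$$

If $V(z)<\delta^2$, then by (2.5) every $h\in\mathscr H$ with $\mu_z(h)$ close enough to $T(z)$ belongs to $\mathscr F'(\delta,\rho_{Q_z})$. Therefore Claim 3 also applies to $W=T\,I(V<\delta^2)$, and

$$E(1\wedge n^{-1/2}T)\le n^{-1/2}EW+\Pr\{V\ge\delta^2\}\le(2\pi)^{1/2}\omega(\delta)+\delta^{-2}EV.\tag{2.8}$$

To remove the second sample, let $\nu_x$ and $\nu_y$ be the values of $\nu_n^P$ at the samples $(x_i)$ and $(y_i)$. For $h\in\mathscr H$ we have $\nu_x(h)=n^{-1/2}\mu_z(h)+\nu_y(h)$, and so

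$$1\wedge\nu_x(h)\le\big(1\wedge n^{-1/2}T(z)\big)+|\nu_y(h)|.$$

Integrate over $y$, using $E|\nu_y(h)|\le\tau$, and then take the supremum over $h$. For almost every $x$ this yields

$$1\wedge\|\nu_x\|_{\mathscr H}\le E_y(1\wedge n^{-1/2}T)+\tau.$$

The right side is measurable in $x$, and (2.7) follows from (2.8).

**CLAIM 6.** $\sup_{P\in\mathscr P(S)}\Delta_n(P)\to0$.

**PROOF OF CLAIM 6.** Fix $\tau>0$ and let $N=N(\tau)$. Given $P$, choose a $\tau$-net $f_1,\dots,f_N$ for $\rho_P$, with repetitions if necessary, and indices $k(f)$ such that $\rho_P(f,f_{k(f)})\le\tau$. For $u\in l^\infty(\mathscr F)$, put $\bar u(f)=u(f_{k(f)})$. If $\varphi\in BL_1(l^\infty(\mathscr F))$, then

$$|\varphi(u)-\varphi(\bar u)|\le2\big(1\wedge\|u\|_{\mathscr F'(\tau,\rho_P)}\big),$$

and $\varphi(\bar u)$ is a $BL_1(\mathbb R^N)$ function of $(u(f_1),\dots,u(f_N))$. Apply this to $u=\nu_n^P$ and to $u=G_P$. The vectors $(f_k(X_i)-Pf_k)_{k\le N}$ are centered and lie in $[-1,1]^N$, so (2.2) gives

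$$\Delta_n(P)\le2E^*\big(1\wedge\|\nu_n^P\|_{\mathscr F'(\tau,\rho_P)}\big)+\beta_n(N)+2\omega(2\tau).$$

By Lemma 2.1 and (2.7), for every $\delta>0$,

$$\limsup_{n\to\infty}\sup_{P\in\mathscr P(S)}\Delta_n(P)\le2\big[\tau+(2\pi)^{1/2}\omega(\delta)+\tau\delta^{-2}+\omega(2\tau)\big].$$

Let $\tau\to0$ and then $\delta\to0$. This proves the claim, and with Claim 2 the theorem. □

## 3. An elementary substitute for Sudakov's inequality.

Inequality (2.1) is usually derived from Slepian's lemma. It was used only in Claim 2, where the variances are at most 1 and any bound on $N$ in terms of $M$ and $\tau$ would do. Such a bound follows from the Gaussian shift argument by which Talagrand proved the dual Sudakov inequality (see [7], Section 3.3).

**3.1. PROPOSITION.** *Let $M,\tau>0$, and let $\gamma=(\gamma_1,\dots,\gamma_N)$ be centered Gaussian with $E\gamma_k^2\le1$, $E\|\gamma\|_\infty\le M$ and $E(\gamma_j-\gamma_k)^2\ge\tau^2$ for $j\ne k$. Then $N\le4\exp(81M^2/\tau^4)$.*

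**PROOF.** Let $c_k=E(\gamma_k\gamma)\in\mathbb R^N$. For $j\ne k$, the $j$th and $k$th coordinates of $c_j-c_k$ differ by $E(\gamma_j-\gamma_k)^2$, so $\|c_j-c_k\|_\infty\ge\tau^2/2$. Put $t=9M/\tau^2$ and $B=[-2M,2M]^N$. The cubes $B+tc_k$ are then disjoint.

Under the probability density $L_k=\exp(t\gamma_k-t^2E\gamma_k^2/2)$, the vector $\gamma$ has the law of $\gamma+tc_k$. Also $EL_k^2\le e^{t^2}$. By the Markov and Cauchy–Schwarz inequalities,

$$\tfrac12\le\Pr\{\gamma\in B\}=E\big[L_kI(\gamma\in B+tc_k)\big]\le e^{t^2/2}\Pr\{\gamma\in B+tc_k\}^{1/2}.$$

Squaring and summing over $k$ gives $N/4\le e^{t^2}$. □

With Proposition 3.1 in place of (2.1), the only limit theorem behind Theorem 2.3 is the central limit theorem in $\mathbb R^N$, and no Gaussian comparison theorem enters, even indirectly.

## REFERENCES

[1] BOUSQUET, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Acad. Sci. Paris Sér. I* **334** 495–500.

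[2] DUDLEY, R. M. (2014). *Uniform Central Limit Theorems*, 2nd ed. Cambridge Univ. Press.

[3] GINÉ, E. and KOLTCHINSKII, V. (2006). Concentration inequalities and asymptotic results for ratio type empirical processes. *Ann. Probab.* **34** 1143–1216.

[4] GINÉ, E. and NICKL, R. (2016). *Mathematical Foundations of Infinite-Dimensional Statistical Models*. Cambridge Univ. Press.

[5] GINÉ, E. and ZINN, J. (1991). Gaussian characterization of uniform Donsker classes of functions. *Ann. Probab.* **19** 758–782.

[6] KANADE, V., REBESCHINI, P. and VAŠKEVIČIUS, T. (2022). Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. arXiv:2202.11461.

[7] LEDOUX, M. and TALAGRAND, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.

[8] RICHTER, H. (1957). Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Bl. Dtsch. Ges. Versicherungsmath.* **3** 147–162.

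[9] SHEEHY, A. and WELLNER, J. A. (1992). Uniform Donsker classes of functions. *Ann. Probab.* **20** 1983–2030.

[10] VAN DER VAART, A. and WELLNER, J. A. (2011). A local maximal inequality under uniform entropy. *Electron. J. Stat.* **5** 192–203.

[11] VAPNIK, V. N. and ČERVONENKIS, A. YA. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* **16** 264–280.
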